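# The $T^{-1/2}$ Stationarity Rate Is Optimal for Deterministic First-Order Sparse Bayesian Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ollila, Esfandiari, Palomar and Wang proved that their successive convex approximation (SCA) algorithms for sparse Bayesian learning reduce the Euclidean fixed-point residual to $\mathcal O(T^{-1/2})$ within $T$ iterations. We show that no deterministic first-order method improves this dimension-free worst-case guarantee by more than a constant factor. The method may know the dictionary, compute without limit, and take $\mathcal O(N)$ arbitrary exact linear measurements of the sample covariance matrix per round, where $N$ is the number of atoms. A gradient evaluation consists of $N$ such measurements. On our hard instances, all parameters of the SCA guarantee are bounded by absolute constants, and $N$ is a polynomial of large degree in $T$. Determinism is necessary. Under the same parameter bounds, a randomized algorithm that also samples Hessian entries reaches residual $\delta$, with probability at least $0.9$, in $\mathcal O(\delta^{-5/3}\log(2N/\delta))$ rounds. Both results count rounds of data access, not arithmetic operations.

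**Index Terms.** Covariance learning, lower bounds, oracle complexity, sparse Bayesian learning, successive convex approximation, Type-II likelihood.

## I. Introduction

Consider observations $\mathbf y_t=\mathbf A\mathbf x_t+\mathbf e_t\in\mathbb C^M$, $t=1,\dots,Q$, with a known dictionary $\mathbf A=(\mathbf a_1\cdots\mathbf a_N)$ of nonzero atoms and white noise of known variance $\sigma^2$. Sparse Bayesian learning (SBL) [2], [3] gives the entries of $\mathbf x_t$ independent Gaussian priors. It estimates their variances $\boldsymbol\gamma$ by solving the covariance learning (CL) problem

$$
\min_{\boldsymbol\gamma\ge\mathbf 0}\ \ell(\boldsymbol\gamma)=\log|\boldsymbol\Sigma|+\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S),\qquad \boldsymbol\Sigma=\mathbf A\operatorname{diag}(\boldsymbol\gamma)\mathbf A^{\mathsf H}+\sigma^2\mathbf I. \tag{1}
$$

The data enter only through the sample covariance matrix (SCM) $\mathbf S=Q^{-1}\sum_t\mathbf y_t\mathbf y_t^{\mathsf H}$. For $Q\ge M$, it can be any positive semidefinite matrix.

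Put $\mathbf b_n=\boldsymbol\Sigma^{-1}\mathbf a_n$, $d_n=\mathbf a_n^{\mathsf H}\mathbf b_n$ and $e_n=\mathbf b_n^{\mathsf H}\mathbf S\mathbf b_n$, so that $\nabla_n\ell=d_n-e_n$. The CL-SCA algorithm of Ollila et al. [1] is the iteration $\boldsymbol\gamma^{k+1}=\boldsymbol\gamma^k+\eta\,\mathbf p(\boldsymbol\gamma^k)$, where

$$
p_n(\boldsymbol\gamma)=\Big[\gamma_n+\frac{\sqrt{e_n/d_n}-1}{d_n}\Big]_+-\gamma_n. \tag{2}
$$

The *residual* $\mathbf p$ is zero exactly at the KKT points of (1). Start from $\boldsymbol\gamma^0=\mathbf 0$, and let $\underline d$ be the smallest value of any $d_n$ on $\mathcal K_0=\{\boldsymbol\gamma\ge\mathbf 0:\ell(\boldsymbol\gamma)\le\ell(\mathbf 0)\}$. Theorem 2 of [1] gives

$$
\min_{k<T}\|\mathbf p(\boldsymbol\gamma^k)\|_2^2\le\frac{2\{\ell(\mathbf 0)-\inf\ell\}}{\underline d^{\,2}\,\eta\,T}\qquad\text{for }0<\eta\le\min\{1,\underline d^{\,2}/L_\nabla\}, \tag{3}
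$$

where $L_\nabla=\sigma^{-4}\max_n\|\mathbf a_n\|_2^2\,\|\mathbf A\|_2^2\,(1+2\|\mathbf S\|_2/\sigma^2)$. The same guarantee holds for the companion algorithms CL-FP and CL-Hyb.

Table I of [1] shows that these algorithms, and two earlier ones, differ only in how they turn the $N$ statistics $e_n$ into a step. We ask whether any other use of this much information per iteration can improve (3).

### A. Relevant Prior Work

The statistics $e_n$ drive the EM algorithm [3], Tipping's multiplicative update [2] and the CLMM algorithm [4]. They also drive the parallel method of Tan and Cui [5], which is CL-FP. Unfolded and learned versions of such iterations are studied in [5], [6]. To our knowledge, no lower bound covering all these methods was available.

For general functions with a Lipschitz gradient, finding a $\delta$-stationary point takes $\Theta(\delta^{-2})$ gradient evaluations [7]. Without constraints, Lipschitz second or third derivatives reduce this to $\tilde{\mathcal O}(\delta^{-7/4})$ or $\tilde{\mathcal O}(\delta^{-5/3})$ [8], and Zhou [9] showed that these exponents are sharp for deterministic methods. The closest result to ours is [10], which shows that the $\delta^{-2}$ barrier returns under constraints, even for a quadratic objective on a known polytope.

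These lower bounds do not decide our question, because (1) is a small explicit family. Its dependence on the unknown $\mathbf S$ is affine and known, and it is not closed under rotations of $\boldsymbol\gamma$. From this literature we take the idea of a chain that is uncovered one link at a time [7], and the resisting oracle of Nemirovski and Yudin [11].

Rounds of general linear measurements of a matrix were studied by Kacham and Woodruff [12]. We use the iterated noncommutative Khintchine inequality, which goes back to Haagerup and Pisier, in the form of [13]. Our randomized algorithm adapts entrywise matrix sampling [14] and the lazy reuse of Hessians [15].

### B. Contributions

Our results concern *regular* instances, defined in (4), on which the parameters of (3) obey fixed numerical bounds.

1) We prove that every deterministic algorithm taking $\mathcal O(N)$ linear measurements of $\mathbf S$ per round has worst-case residual $\|\mathbf p\|_2=\Omega(T^{-1/2})$ after $T$ rounds (Theorem 1). The dictionary is explicit and overcomplete, and its size is polynomial in $T$. Thus CL-SCA is optimal in this model among deterministic algorithms with dimension-free guarantees.

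2) The main tool (Lemma 4) alters a randomly scaled $D\times D$ Hadamard matrix so that it lies exactly in the kernel of $D^{25/24}$ prescribed linear functionals, while its spectral norm stays bounded. This replaces the rotations used for general function classes.

3) We give a randomized algorithm in the same model that needs $\mathcal O(\delta^{-5/3}\log(2N/\delta))$ rounds (Theorem 2). It measures selected entries and columns of the matrix $(\mathbf b_m^{\mathsf H}\mathbf S\mathbf b_n)$ as well as gradients.

### C. Organization and Notation

Section II defines the model. Section III gives the lower bound, Section IV the randomized algorithm, and Section V concludes. Proofs are in the Appendix.

We write $\boldsymbol\Lambda_{\mathbf v}=\operatorname{diag}(\mathbf v)$, $\odot$ for the entrywise product, and $^*$ for the entrywise conjugate. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

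## II. First-Order Access to the Problem

An instance $(\mathbf A,\mathbf S)$ is **regular** if

$$
\sigma^2=1,\qquad\|\mathbf A\|_2^2\le2,\qquad\mathbf 0\preceq\mathbf S\preceq2\mathbf I,\qquad\ell(\mathbf 0)-\inf\ell\le1,\qquad\underline d\ge\tfrac1{15}. \tag{4}
$$

A *measurement* is a number $\operatorname{tr}(\mathbf W\mathbf S)$ with $\mathbf W$ Hermitian. An **algorithm of width $P$** knows $\mathbf A$ and $\sigma^2$. In each *round*, it chooses at most $PN$ measurements, based on all earlier answers, and receives their exact values. At the end it outputs some $\hat{\boldsymbol\gamma}\ge\mathbf 0$. Its computation is unrestricted.

Since $e_n=\operatorname{tr}(\mathbf b_n\mathbf b_n^{\mathsf H}\mathbf S)$, a gradient costs $N$ measurements. So does a Hessian–vector product, and a value of $\ell$ costs one. The model therefore contains all updates in [1, Table I], from any data-independent start and with any multipliers computed from past answers. It also contains momentum methods, quasi-Newton methods, and trained networks whose layers see the data through the $e_n$. A backtracking trial counts as one round. A sequential cycle of coordinate descent [16] counts as $N$ rounds.

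On a regular instance $L_\nabla\le20$, so $\eta=1/4500$ is admissible in (3). By returning its best iterate, CL-SCA achieves

$$
\|\mathbf p(\hat{\boldsymbol\gamma})\|_2\le1500\,T^{-1/2} \tag{5}
$$

with $T$ rounds of width one.

We will use the notation

$$
\boldsymbol\Psi=\mathbf A^{\mathsf H}\boldsymbol\Sigma^{-1}\mathbf A,\qquad\boldsymbol\Phi=\mathbf A^{\mathsf H}\boldsymbol\Sigma^{-1}\mathbf S\boldsymbol\Sigma^{-1}\mathbf A,\qquad\rho_n=\min\{\gamma_n,\nabla_n\ell\}.
$$

The Hessian of $\ell$, computed in [1, proof of Lemma 3], is

$$
\mathbf H(\boldsymbol\gamma)=2\operatorname{Re}(\boldsymbol\Psi\odot\boldsymbol\Phi^*)-\boldsymbol\Psi\odot\boldsymbol\Psi^*. \tag{6}
$$

**Lemma 1.** *Assume the first three conditions in (4), and let $\boldsymbol\gamma,\boldsymbol\gamma'\ge\mathbf 0$.*

*(i) We have $p_n=-\min\{\gamma_n,\nabla_n\ell/\mu_n\}$ for some $\mu_n$ with $d_n^2\le\mu_n\le5d_n\le10$. Hence $|\rho_n|\le10|p_n|$ and $|p_n|\le\max\{1,d_n^{-2}\}|\rho_n|$.*

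*(ii) We have $d_n\le2/(1+\gamma_n)$.*

*(iii) We have $\|\boldsymbol\Psi\|_2\le2$, $\|\boldsymbol\Phi\|_2\le4$ and $\|\mathbf H(\boldsymbol\gamma)-\mathbf H(\boldsymbol\gamma')\|_2\le112\|\boldsymbol\gamma-\boldsymbol\gamma'\|_\infty$.*

*Proof.* See Appendix A. ∎

## III. Lower Bound for Deterministic Algorithms

### A. Main result

**Theorem 1.** *For all integers $P,T\ge1$ there is a real dictionary $\mathbf A$ with $M<N\le CP^{24}T^{97}$ that has the following property. For every deterministic algorithm of width $P$ with $T$ rounds, there is a real $\mathbf S$ such that $(\mathbf A,\mathbf S)$ is regular and the output satisfies*

$$
\|\mathbf p(\hat{\boldsymbol\gamma})\|_2\ge c\,T^{-1/2}.
$$

*Proof.* See Appendix E, which combines Lemmas 2–4 below. ∎

This matches (5). The bound also holds for the CL-FP residual, which dominates $\mathbf p$ entrywise in absolute value [1]. The constant $c$ does not depend on $P$, so evaluating many gradients in parallel does not improve the dimension-free rate.

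Some growth of the dimension with $T$ is unavoidable, because $M^2$ measurements determine $\mathbf S$. We have not optimized the exponents $24$ and $97$.

### B. The hard instances

Let $g>0$ be a sufficiently small absolute constant. Take an integer $L\ge g^{-4}$ and a power of two $D\ge L$. There are $J=LD$ *sites*, arranged in $L$ *layers* of size $D$. For $\mathbf v\in\mathbb R^J$, let $\mathbf v_{(i)}$ be its part in layer $i$. Set

$$
\alpha=\frac1{16\sqrt J},\qquad\kappa=\frac{7g}{400}.
$$

*The dictionary.* Let $\mathbf F$ be an orthogonal $D\times D$ matrix with entries $\pm D^{-1/2}$. Let $\mathbf U$ be the $L\times(L-1)$ block matrix whose only nonzero blocks are $\mathbf U_{ii}=\sqrt g\,\mathbf I$ and $\mathbf U_{i+1,i}=\sqrt g\,\mathbf F^\top$.

The matrix $\mathbf G=\mathbf U\mathbf U^\top$ is block tridiagonal, with $\mathbf G_{i,i+1}=g\mathbf F$ and $\|\mathbf G\|_2\le4g$. Its diagonal blocks are $g\mathbf I$ or $2g\mathbf I$, and we denote its diagonal by $\boldsymbol\nu$. Define

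$$
\mathbf A=\begin{pmatrix}\mathbf I&\mathbf I\\ \mathbf U^\top&-\mathbf U^\top\end{pmatrix},\qquad N=2J,\quad M=2J-D. \tag{7}
$$

Site $j$ has one atom in each block column, with powers $\gamma_j^+$ and $\gamma_j^-$. We use the coordinates

$$
w_j=\gamma_j^++\gamma_j^-,\qquad x_j=\gamma_j^+-\gamma_j^-.
$$

The constraint $\boldsymbol\gamma\ge\mathbf 0$ then reads $|x_j|\le w_j$ for all $j$.

*The data.* Choose $\boldsymbol\xi\in\{7,-1\}^J$. We call its parts $\boldsymbol\xi_{(i)}$ the *keys*. Choose also *links* $\mathbf Z_1,\dots,\mathbf Z_{L-1}\in\mathbb R^{D\times D}$. Let $\mathbf K$ be the symmetric $J\times J$ matrix whose only nonzero blocks are $\mathbf K_{i,i+1}=\mathbf K_{i+1,i}^\top=-\mathbf Z_i/200$. With $\mathbf S_1=\mathbf I+\boldsymbol\Lambda_{\boldsymbol\nu}+\mathbf K$, put $\sigma^2=1$ and

$$
\mathbf S=\begin{pmatrix}\mathbf S_1&\mathbf 0\\ \mathbf 0&\mathbf 0\end{pmatrix}+\alpha\mathbf E,\qquad
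\mathbf E=\begin{pmatrix}\mathbf I-\boldsymbol\Lambda_{\boldsymbol\nu}&\boldsymbol\Lambda_{\boldsymbol\beta}\mathbf U\\ \mathbf U^\top\boldsymbol\Lambda_{\boldsymbol\beta}&\mathbf I\end{pmatrix}, \tag{8}
$$

where

$$
\beta_j=\frac{\kappa}{2\nu_j}\big(\xi_j\,\mathsf 1\{j\text{ is in layer }1\}-4\big).
$$

Thus $\mathbf S$ is an affine function of the first key and the links.

**Lemma 2.** *If $\|\mathbf Z_i\|_2\le50$ for all $i$, then the instance (7), (8) is regular.*

*Proof.* See Appendix B. ∎

The later keys will enter through the *ideal links*

$$
\mathbf Z_i^\circ=\boldsymbol\Lambda_{\boldsymbol\xi_{(i)}}\,\mathbf F\,\boldsymbol\Lambda_{\boldsymbol\xi_{(i+1)}}.
$$

The entrywise product in (6) turns $\mathbf Z_i^\circ$ into the rank-one coupling $\mathbf F\odot\mathbf Z_i^\circ=\boldsymbol\xi_{(i)}\boldsymbol\xi_{(i+1)}^\top/D$. At a nearly stationary point, most sites have total power close to $\alpha$ and put it on one of their two atoms. The vector $\boldsymbol\beta$ makes this choice follow the key in layer 1. Each coupling then makes the next layer follow its own key.

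Call a key *balanced* if the fraction of its entries equal to $7$ is within $g$ of $1/8$.

**Lemma 3.** *Suppose that all keys are balanced and that*

$$
\|\mathbf Z_i\|_2\le50,\qquad\|\mathbf Z_i-\mathbf Z_i^\circ\|_{\rm F}\le\sqrt D/L\qquad(1\le i<L). \tag{9}
$$

*Then every $\boldsymbol\gamma\ge\mathbf 0$ with $\|\mathbf p(\boldsymbol\gamma)\|_2\le g^2/\sqrt L$ satisfies*

$$
\|\mathbf x\|_2\le1\qquad\text{and}\qquad\boldsymbol\xi_{(L)}^\top\mathbf x_{(L)}\ge\alpha D. \tag{10}
$$

*Proof.* See Appendix C. ∎

Lemma 3 covers the whole orthant, so it applies to algorithms that take long or nonmonotone steps.

### C. Hiding a link

An algorithm must therefore learn something about the last key. We delay this by making link $k$ invisible to the first $k$ rounds. Orthogonal projection onto the kernel of those measurements achieves invisibility, but its direct estimate gives no constant bound on the spectral norm. We need such a bound to keep $\mathbf 0\preceq\mathbf S\preceq2\mathbf I$.

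A *random key* has independent entries, equal to $7$ with probability $1/8$ and to $-1$ otherwise. These entries have mean $0$ and variance $7$.

**Lemma 4.** *Let $\mathcal W\subseteq\mathbb R^{D\times D}$ be a subspace of dimension at most $D^{25/24}$. There is a linear map $\Theta_{\mathcal W}:\mathbb R^{D\times D}\to\mathcal W^\perp$ with the following property. If $\boldsymbol\xi,\boldsymbol\xi'\in\mathbb R^D$ are independent random keys, $\mathbf Z^\circ=\boldsymbol\Lambda_{\boldsymbol\xi}\mathbf F\boldsymbol\Lambda_{\boldsymbol\xi'}$ and $\mathbf Z=\Theta_{\mathcal W}(\mathbf Z^\circ)$, then*

$$
\mathbb E\Big\{\big[\|\mathbf Z\|_2-49\big]_++D^{-1/2}\|\mathbf Z-\mathbf Z^\circ\|_{\rm F}\Big\}\le CD^{-1/48}.
$$

*Proof.* See Appendix D. ∎

## IV. A Faster Randomized Algorithm

The adversary of Theorem 1 must know which measurements will be taken. A randomized algorithm can exploit the fact that $\boldsymbol\Psi$ does not depend on the data, and so tells it which entries of $\boldsymbol\Phi$ are worth sampling.

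**Lemma 5.** *Consider a regular instance, points $\bar{\boldsymbol\gamma},\boldsymbol\gamma\ge\mathbf 0$, and $\epsilon,\zeta\in(0,1)$.*

*(i) With an expected number of at most $CN\epsilon^{-2}\log(2N/\zeta)$ nonadaptive random measurements, one can compute a real symmetric matrix that is within $34\epsilon$ of $\mathbf H(\bar{\boldsymbol\gamma})$ in spectral norm, with probability at least $1-\zeta$.*

*(ii) Let $\mathcal I$ contain every $n$ for which $|\gamma_n-\bar\gamma_n|>\epsilon$, or for which row $n$ of $\boldsymbol\Psi(\boldsymbol\gamma)-\boldsymbol\Psi(\bar{\boldsymbol\gamma})$ has Euclidean norm above $\epsilon$. From the columns of $\boldsymbol\Phi(\bar{\boldsymbol\gamma})$ indexed by $\mathcal I$, one can compute a real symmetric matrix within $136\epsilon$ of $\mathbf H(\boldsymbol\gamma)-\mathbf H(\bar{\boldsymbol\gamma})$ in spectral norm.*

*Proof.* See Appendix F. ∎

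**Algorithm 1.** Given $\delta\in(0,1]$, set $\epsilon=\delta^{1/3}/60$ and $\boldsymbol\gamma=\mathbf 0$.

1. Begin an *epoch*. Set $\bar{\boldsymbol\gamma}=\boldsymbol\gamma$ and $\mathcal I=\emptyset$. Estimate $\mathbf H(\bar{\boldsymbol\gamma})$ by Lemma 5(i), with $\zeta=\epsilon^3/40$.
2. Add to $\mathcal I$ the indices required by Lemma 5(ii), and measure the new columns. Let $\hat{\mathbf H}$ be the sum of the estimates from (i) and (ii).
3. Measure $\nabla\ell(\boldsymbol\gamma)$. Subject to $\boldsymbol\gamma+\mathbf s\ge\mathbf 0$ and $\|\mathbf s\|_2\le\epsilon$, minimize
$$
\varphi(\mathbf s)=\nabla\ell(\boldsymbol\gamma)^\top\mathbf s+\tfrac12\mathbf s^\top\hat{\mathbf H}\mathbf s+300\epsilon\|\mathbf s\|_2^2.
$$
4. Replace $\boldsymbol\gamma$ by $\boldsymbol\gamma+\mathbf s$. If $\|\mathbf s\|_2<\epsilon^2$, output $\boldsymbol\gamma$.
5. If the steps of this epoch have total Euclidean length above $1$, go to step 1. Otherwise go to step 2.

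**Theorem 2.** *On every regular instance, with probability at least $0.9$, Algorithm 1 outputs a point with $\|\mathbf p(\hat{\boldsymbol\gamma})\|_2\le\delta$ within $C\delta^{-5/3}\log(2N/\delta)$ rounds of width one.*

*Proof.* See Appendix G. ∎

For fixed $P$ and large $T$, the dictionary of Theorem 1 has $\log N=\mathcal O(\log T)$. On regular instances with that dictionary, $T$ randomized rounds give residual $\mathcal O((\log T/T)^{3/5})$ with probability $0.9$. Every deterministic algorithm has worst-case residual $\Omega(T^{-1/2})$ there.

The subproblem in step 3 needs no data access, and the proof works for any of its KKT points with $\varphi(\mathbf s)\le0$. We make no claim about its arithmetic cost.

## V. Conclusions

With $\mathcal O(N)$ linear measurements of the SCM per round, the dimension-free deterministic complexity of reaching $\|\mathbf p\|_2\le\delta$ on regular instances is $\Theta(\delta^{-2})$. The algorithms of [1] attain it. Randomization lowers the exponent to at most $5/3$, at the cost of a logarithmic factor.

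The lower bound uses worst-case data, large dictionaries and the Euclidean residual of (3). It does not address data drawn from the Gaussian model, or the $\ell_\infty$ stopping test in the experiments of [1]. We leave open the optimal randomized exponent, and whether randomization helps when only gradients are available.

## Appendix

### A. Proof of Lemma 1

(i) Since $\boldsymbol\Sigma\succeq\mathbf I$, we have $d_n\le2$ and $e_n\le2\mathbf a_n^{\mathsf H}\boldsymbol\Sigma^{-2}\mathbf a_n\le2d_n$. The formula follows from (2) with $\mu_n=d_n^2(1+\sqrt{e_n/d_n})$. Both comparisons follow from $|\min\{\gamma,\mu t\}|\le\max\{1,\mu\}\,|\min\{\gamma,t\}|$, valid for $\gamma\ge0$ and $\mu>0$.

(ii) Since $\boldsymbol\Sigma\succeq\mathbf I+\gamma_n\mathbf a_n\mathbf a_n^{\mathsf H}$, we have $d_n\le\|\mathbf a_n\|_2^2/(1+\gamma_n\|\mathbf a_n\|_2^2)\le2/(1+2\gamma_n)$.

(iii) The first two bounds are immediate. Let $t=\|\boldsymbol\gamma-\boldsymbol\gamma'\|_\infty$. By the resolvent identity, $\boldsymbol\Sigma^{-1}$ changes by at most $2t$ in spectral norm. So $\boldsymbol\Psi$ changes by at most $4t$, and $\boldsymbol\Phi$ by at most $16t$. The spectral norm is submultiplicative under $\odot$. Hence (6) changes by at most $2(16t+32t)+16t=112t$.

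### B. Proof of Lemma 2

We have $\mathbf A\mathbf A^\top=\operatorname{diag}(2\mathbf I,2\mathbf U^\top\mathbf U)$, so $\|\mathbf A\|_2^2=2$. Also $\|\mathbf K\|_2\le1/2$ and $\|\mathbf E-\mathbf I\|_2\le2g+2\sqrt g\le1$. Hence $\mathbf S_1$, $\mathbf E$ and $\mathbf S$ all lie between $\mathbf 0$ and $2\mathbf I$.

Write $\ell=\ell^\circ+\alpha\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf E)$. By (7),

$$
\boldsymbol\Sigma=\mathbf I+\boldsymbol\Delta,\qquad\boldsymbol\Delta=\begin{pmatrix}\boldsymbol\Lambda_{\mathbf w}&\boldsymbol\Lambda_{\mathbf x}\mathbf U\\ \mathbf U^\top\boldsymbol\Lambda_{\mathbf x}&\mathbf U^\top\boldsymbol\Lambda_{\mathbf w}\mathbf U\end{pmatrix}. \tag{11}
$$

Define

$$
\bar w_j=\frac{w_j}{1+w_j},\quad z_j=\frac{x_j}{1+w_j},\quad\lambda_j=w_j-\frac{x_j^2}{1+w_j},\quad\mathbf R=\mathbf U(\mathbf I+\mathbf U^\top\boldsymbol\Lambda_{\boldsymbol\lambda}\mathbf U)^{-1}\mathbf U^\top.
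$$

Then $|z_j|\le\bar w_j\le\lambda_j\le w_j$ and $\mathbf 0\preceq\mathbf R\preceq\mathbf G$. Taking the Schur complement of the upper left block of $\boldsymbol\Sigma$ gives

$$
\ell^\circ=\sum_j\Big[\log(1+w_j)+\frac{1+\nu_j}{1+w_j}\Big]+\log|\mathbf I+\mathbf U^\top\boldsymbol\Lambda_{\boldsymbol\lambda}\mathbf U|+\operatorname{tr}(\mathbf S_1\boldsymbol\Lambda_{\mathbf z}\mathbf R\boldsymbol\Lambda_{\mathbf z}). \tag{12}
$$

The last term is nonnegative. Since $\lambda_j\ge\bar w_j$ and $\log(1+t)\ge t-t^2/2$ for $t\ge0$, the middle term is at least $\sum_j(\nu_j\bar w_j-8g^2\bar w_j^2)$. By Lemma 1(ii),

$$
\alpha\operatorname{tr}\big((\mathbf I-\boldsymbol\Sigma^{-1})\mathbf E\big)\le2\alpha\sum_n\gamma_nd_n\le8\alpha\sum_j\bar w_j\le\sum_j\frac{\bar w_j^2}8+128\alpha^2J.
$$

Here $128\alpha^2J=1/2$. Put $\omega_j=\log(1+w_j)-\bar w_j$, and note that $\omega_j\ge\bar w_j^2/2$. For $g\le1/8$ we obtain

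$$
\ell(\boldsymbol\gamma)-\ell(\mathbf 0)\ge\sum_j\Big(\omega_j-\frac{\bar w_j^2}4\Big)-\frac12\ge\frac12\sum_j\omega_j-\frac12.
$$

Thus $\ell(\mathbf 0)-\inf\ell\le1/2$. On $\mathcal K_0$ every $\omega_j$ is at most $1$, so $\log(1+w_j)\le2$ and $w_j<7$. There $\boldsymbol\Sigma\preceq15\mathbf I$, and $d_n\ge\|\mathbf a_n\|_2^2/15\ge1/15$.

### C. Proof of Lemma 3

In this proof the constants $C$ do not depend on $g$, which is chosen small at the end. Put $\epsilon=g^2/\sqrt L$. Then $\alpha\le1/L\le\epsilon\le g$ and $\|\mathbf p\|_2\le\epsilon$.

*Step 1: all powers are small.* Let $j$ maximize $w_j$, and drop this index from $w,\bar w,x,z,\lambda,\nu$. Multiply both powers of site $j$ by $t$, and let a dot denote the derivative at $t=1$. Then $\dot z=x/(1+w)^2$ and $\dot\lambda=w-x^2(2+w)/(1+w)^2$, so

$$
|\dot z|\le\bar w,\qquad\frac{w}{(1+w)^2}\le\dot\lambda\le\lambda.
$$

Differentiating (12) gives

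$$
\dot\ell^\circ=\bar w^2-\frac{\nu w}{(1+w)^2}+\dot\lambda R_{jj}+2\dot z\,[\mathbf R\boldsymbol\Lambda_{\mathbf z}\mathbf S_1]_{jj}-\dot\lambda\,[\mathbf R\boldsymbol\Lambda_{\mathbf z}\mathbf S_1\boldsymbol\Lambda_{\mathbf z}\mathbf R]_{jj}.
$$

By the choice of $j$, we have $\|\mathbf z\|_\infty\le\bar w$ and $\mathbf U^\top\boldsymbol\Lambda_{\boldsymbol\lambda}\mathbf U\preceq w\mathbf I$. The latter gives $R_{jj}\ge\nu(1-\bar w)$. The argument of Lemma 1(ii) gives $\lambda R_{jj}\le1$. We bound the terms as follows.

- The first three sum to at least $(1-2g)\bar w^2$.
- The fourth has modulus at most $16g\bar w^2$.
- The fifth has modulus at most $2\bar w^2\lambda[\mathbf R^2]_{jj}\le8g\bar w^2\lambda R_{jj}\le8g\bar w^2$.

Let $n$ range over the two atoms of site $j$. The term $\alpha\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf E)$ has derivative

$$
-\alpha\sum_n\gamma_n\mathbf b_n^\top\mathbf E\mathbf b_n\ge-2\alpha\sum_n\gamma_nd_n\ge-8\alpha\bar w.
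$$

Therefore

$$
\sum_n\gamma_n\nabla_n\ell=\dot\ell\ge\bar w^2/2-8\alpha\bar w. \tag{13}
$$

For an upper bound, use Lemma 1(i). If $p_n=-\nabla_n\ell/\mu_n$, then $\gamma_n\nabla_n\ell\le5\gamma_nd_n\epsilon\le10\bar w\epsilon$. Otherwise $\gamma_n=|p_n|\le\epsilon$. Direct substitution in (7) and (8) shows that, at every site,

$$
\frac{\partial\ell}{\partial\gamma_j^\pm}(\mathbf 0)=-\alpha\mp2\alpha\beta_j\nu_j. \tag{14}
$$

Since $\|\mathbf I-\boldsymbol\Sigma^{-1}\|_2\le2\bar w$, it follows that $|\nabla_n\ell(\boldsymbol\gamma)|\le C(\alpha+\bar w)$. In both cases, $\gamma_n\nabla_n\ell\le C\epsilon(\epsilon+\bar w)$. With (13), this gives $\bar w\le C\epsilon$, and hence $\|\boldsymbol\gamma\|_\infty\le C\epsilon$.

*Step 2: reduction to a quadratic.* By (11), the quadratic Taylor term of $\ell^\circ$ at $\mathbf 0$ is

$$
\operatorname{tr}\big((\boldsymbol\Lambda_{\mathbf w}^2+\boldsymbol\Lambda_{\mathbf x}\mathbf G\boldsymbol\Lambda_{\mathbf x})\mathbf S_1\big)-\tfrac12\operatorname{tr}\boldsymbol\Delta^2=\tfrac12\mathbf w^\top(\mathbf I+\mathbf B)\mathbf w+\mathbf x^\top(\boldsymbol\Lambda_{\boldsymbol\nu}^2+\mathbf G\odot\mathbf K)\mathbf x,
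$$

where $\mathbf B=2\boldsymbol\Lambda_{\boldsymbol\nu}-\mathbf G\odot\mathbf G$. With ideal links, block $(i,i+1)$ of $2\,\mathbf G\odot\mathbf K$ equals $-g\,\boldsymbol\xi_{(i)}\boldsymbol\xi_{(i+1)}^\top/(100D)$. Define

$$
y_i=\frac{4}{7\alpha D}\,\boldsymbol\xi_{(i)}^\top\mathbf x_{(i)}\quad(1\le i\le L),\qquad y_0=1,\qquad y_{L+1}=0.
$$

Add the linear term given by (14) to the quadratic with ideal links. For a site $j$ in layer $i$, the derivative of the result with respect to $\gamma_j^\pm$ is $u_j\pm v_j$, where

$$
u_j=w_j-\alpha+[\mathbf B\mathbf w]_j,\qquad v_j=\kappa\alpha h_j+2\nu_j^2x_j,\qquad h_j=4-\xi_j(y_{i-1}+y_{i+1}).
$$

The Hessian of this model differs from the true Hessian, anywhere on the segment from $\mathbf 0$ to $\boldsymbol\gamma$, by at most $C\epsilon$. Indeed:

- moving along the segment contributes $C\epsilon$, by Step 1 and Lemma 1(iii);
- the term $\alpha\mathbf E$ contributes $C\alpha$, by (6);
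- the links contribute $C/L$, because $\|\mathbf F\odot(\mathbf Z_i-\mathbf Z_i^\circ)\|_{\rm F}\le1/L$ by (9).

So the two gradients at $\boldsymbol\gamma$ differ by at most $C\epsilon\|\mathbf w\|_2$. Put

$$
r_j=\max_\pm\big|\min\{\gamma_j^\pm,\,u_j\pm v_j\}\big|.
$$

Lemma 1(i) gives

$$
\|\mathbf r\|_2\le C\epsilon(1+\|\mathbf w\|_2). \tag{15}
$$

*Step 3: the total powers are near $\alpha$.* Both numbers $u_j\pm v_j$ are at least $-r_j$, so $u_j\ge-r_j$. Moreover, either $w_j\le2r_j$ or $u_j\le|v_j|+r_j$. Hence

$$
|w_j-\alpha|\le2r_j+|v_j|+|[\mathbf B\mathbf w]_j|.
$$

Let $\|\mathbf v\|_\circ=\max_iD^{-1}\|\mathbf v_{(i)}\|_1$. The nonzero off-diagonal entries of $\mathbf B$ equal $-g^2/D$ and join adjacent layers. Also $\alpha|y_i|\le4D^{-1}\|\mathbf w_{(i)}\|_1$ for $1\le i\le L$. Therefore, in each of the norms $\|\cdot\|_2$ and $\|\cdot\|_\circ$,

$$
\|\mathbf w-\alpha\mathbf 1\|\le2\|\mathbf r\|+Cg\big(\|\alpha\mathbf 1\|+\|\mathbf w\|\big). \tag{16}
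$$

In the Euclidean norm, (15) and (16) give $\|\mathbf w\|_2\le1/16+Cg(1+\|\mathbf w\|_2)$. So $\|\mathbf x\|_2\le\|\mathbf w\|_2\le1$, which is the first claim in (10). Using (15) again, and then (16) in the other norm, we get

$$
\|\mathbf r\|_\circ\le\frac{\|\mathbf r\|_2}{\sqrt D}\le Cg^2\alpha,\qquad\|\mathbf w-\alpha\mathbf 1\|_\circ\le Cg\alpha. \tag{17}
$$

*Step 4: the sign of $h_j$ selects the atom.* Put $t_j=|w_j-\alpha|+(r_j+8g^2w_j)/\kappa$. By (17), $\|\mathbf t\|_\circ\le Cg\alpha$. We claim that

$$
|h_j|\ge1\quad\Longrightarrow\quad|x_j+\alpha\operatorname{sign}h_j|\le3t_j. \tag{18}
$$

By symmetry, take $h_j\ge1$. Since $x_j+\alpha=2\gamma_j^+-(w_j-\alpha)$, it suffices to show that $\gamma_j^+\le t_j$. This is clear if $\gamma_j^+\le r_j$.

Otherwise $u_j+v_j\le r_j$. Together with $u_j-v_j\ge-r_j$, this gives $v_j\le r_j$. Hence $\kappa\alpha\le r_j+8g^2w_j$, and $\gamma_j^+\le w_j\le|w_j-\alpha|+\alpha\le t_j$.

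*Step 5: propagation.* For $1\le i\le L$, split $y_i=y_i'+y_i''$ into the contributions of the sites with $\xi_j=7$ and with $\xi_j=-1$, respectively. Balance and (17) give

$$
|y_i'|\le\tfrac12+Cg,\qquad|y_i''|\le\tfrac12+Cg.
$$

So $|y_i|\le1.1$ for all $i$, and $h_j\ge1$ wherever $\xi_j=-1$. By (18), $y_i''\ge1/2-Cg$. Hence $y_i\ge-0.1$ for all $i$.

Suppose that $y_{i-1}\ge0.9$, as holds for $i=1$. At the sites of layer $i$ with $\xi_j=7$, we then have $h_j\le4-7\cdot0.8\le-1$. By (18), $y_i'\ge1/2-Cg$, so $y_i\ge1-Cg\ge0.9$. The constant $C$ does not grow with $i$. By induction $y_L\ge0.9$, which gives the second claim in (10).

### D. Proof of Lemma 4

We use the following case of [13, Theorem 2.4]. Let $t_{abmn}$ be a real array with all indices in $\{1,\dots,D\}$. Its four *flattenings* are the matrices obtained by taking $a$, $(a,m)$, $(a,n)$ or $(a,m,n)$ as the row index, and the remaining indices as the column index. If all four have spectral norm at most $\theta$, then

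$$
\mathbb E\,\Big\|\Big(\sum_{m,n}t_{abmn}\,\xi_m\xi'_n\Big)_{a,b}\Big\|_2\le C\theta\log(2D). \tag{19}
$$

Set $q=D^{1/24}$, $\theta=D^{-1/12}$, $s=\lceil2q\sqrt D/\theta\rceil$ and $R=\lceil D^{1/12}\rceil$.

A *compression* is a map $\mathcal Q(\mathbf X)=\mathbf Q\mathbf X\mathbf Q'$, where $\mathbf Q$ and $\mathbf Q'$ are orthogonal projections. It is an orthogonal projection on $\mathbb R^{D\times D}$. To *shrink it by $k$* means to replace the ranges of $\mathbf Q$ and $\mathbf Q'$ by subspaces of them of codimension at most $k$.

**Claim.** Let $\Pi$ be an orthogonal projection on $\mathbb R^{D\times D}$ of rank at most $qD$. Any compression can be shrunk by $12D^{5/6}$ to a compression $\mathcal Q$, not depending on the keys, with

$$
\mathbb E\|\mathcal Q\Pi\mathbf Z^\circ\|_2\le C\theta\log(2D).
$$

*Proof of the claim.* Let $\mathcal T(\mathbf X)=\Pi(\mathbf F\odot\mathbf X)$, so that $\Pi\mathbf Z^\circ=\mathcal T(\boldsymbol\xi\boldsymbol\xi'^\top)$. The operator $\mathcal T$ has at most $qD$ nonzero singular values, all equal to $D^{-1/2}$. So its squared Hilbert–Schmidt norm is at most $q$, and its trace norm is at most $q\sqrt D$.

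Define $t$ by $[\mathcal Q\mathcal T(\mathbf X)]_{ab}=\sum_{m,n}t_{abmn}X_{mn}$. Suppose that some flattening has norm above $\theta$. We show that $\mathcal Q$ can be shrunk by $s$ so that $\|\mathcal Q\mathcal T\|_{\rm HS}^2$ drops by at least $\theta^2/4$.

If the row index is $a$, remove a top left singular vector from the range of $\mathbf Q$. If it is $(a,m,n)$, remove a top right singular vector from the range of $\mathbf Q'$. In both cases the drop exceeds $\theta^2$.

In the other two cases, there are matrices $\mathbf V=\mathbf Q\mathbf V$ and $\mathbf V'=\mathbf Q'\mathbf V'$, of Frobenius norm at most one, such that

$$
\langle\mathcal Q\mathcal T,\mathcal V\rangle_{\rm HS}>\theta,\qquad\text{where }\mathcal V(\mathbf X)=\mathbf V\mathbf X\mathbf V'^\top\ \text{ or }\ \mathcal V(\mathbf X)=\mathbf V\mathbf X^\top\mathbf V'^\top.
$$

Remove from the range of $\mathbf Q$ the leading $\min\{s,\operatorname{rank}\mathbf V\}$ left singular vectors of $\mathbf V$. Do the same for $\mathbf Q'$ and $\mathbf V'$, and call the result $\tilde{\mathcal Q}$. The remaining singular values of $\mathbf V$ and $\mathbf V'$ are at most $s^{-1/2}$, so $\tilde{\mathcal Q}\mathcal V$ has operator norm at most $1/s$. Hence

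$$
\langle\tilde{\mathcal Q}\mathcal T,\mathcal V\rangle_{\rm HS}=\langle\mathcal T,\tilde{\mathcal Q}\mathcal V\rangle_{\rm HS}\le q\sqrt D/s\le\theta/2.
$$

Since $\|\mathcal V\|_{\rm HS}\le1$, we get $\|(\mathcal Q-\tilde{\mathcal Q})\mathcal T\|_{\rm HS}\ge\theta/2$. Pythagoras' theorem gives the required drop.

The procedure stops after at most $4q/\theta^2$ steps. The total shrinkage is at most $4qs/\theta^2\le12D^{5/6}$. At that point (19) applies, and the claim follows.

*Construction of $\Theta_{\mathcal W}$.* Let $\mathcal Q_1$ be the identity. For $i=1,\dots,R$, let $\Pi_i$ be the orthogonal projection onto $\mathcal Q_i\mathcal W$, and obtain $\mathcal Q_{i+1}$ by applying the claim to $\Pi_i$ and $\mathcal Q_i$. Define

$$
\Theta_{\mathcal W}=\frac1R\sum_{i=1}^R(\mathcal Q_i-\Pi_i).
$$

Every matrix in the range of $\mathcal Q_i-\Pi_i$ is fixed by $\mathcal Q_i$ and orthogonal to $\mathcal Q_i\mathcal W$. It is therefore orthogonal to $\mathcal W$. So $\Theta_{\mathcal W}$ maps into $\mathcal W^\perp$.

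Put $\boldsymbol\Delta_i=\Pi_i\mathbf Z^\circ$. The entries of $\mathbf Z^\circ$ are centered and uncorrelated, with variance $49/D$. Hence $\mathbb E\|\boldsymbol\Delta_i\|_{\rm F}^2\le49q$. Since $\boldsymbol\Delta_i=\mathcal Q_i\boldsymbol\Delta_i$,

$$
\mathbf Z=\frac1R\sum_i\mathcal Q_i\mathbf Z^\circ-\frac1R\sum_i\mathcal Q_{i+1}\boldsymbol\Delta_i-\frac1R\sum_i(\mathcal Q_i-\mathcal Q_{i+1})\boldsymbol\Delta_i.
$$

The first average has spectral norm at most $\|\mathbf Z^\circ\|_2\le49$. The second has expected spectral norm at most $C\theta\log(2D)$, by the claim. The terms of the third are mutually orthogonal, because the compressions are nested. Its expected Frobenius norm is thus at most $7\sqrt{q/R}\le7D^{-1/48}$. This proves the spectral estimate.

All the projections $\mathbf Q,\mathbf Q'$ used have corank at most $12RD^{5/6}\le24D^{11/12}$. Hence $\|\mathbf Z^\circ-\mathcal Q_i\mathbf Z^\circ\|_{\rm F}\le98(24D^{11/12})^{1/2}$, and

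$$
\mathbb E\|\mathbf Z-\mathbf Z^\circ\|_{\rm F}\le CD^{11/24}+7\sqrt q\le CD^{1/2-1/24}.
$$

### E. Proof of Theorem 1

Fix $g$ so that Lemmas 2 and 3 hold. Let $L=\max\{T+1,\lceil g^{-4}\rceil\}$. Let $D$ be the least power of two above $C_0P^{24}L^{96}$, for a large absolute constant $C_0$. Use the dictionary (7), for which $N=2LD\le CP^{24}T^{97}$. By adding idle rounds, assume that the algorithm has $L-1$ rounds.

Draw $L$ independent random keys. For $k=1,\dots,L-1$, do the following.

1. Answer round $k$ according to the matrix (8) with links $\mathbf Z_1,\dots,\mathbf Z_{k-1},\mathbf 0,\dots,\mathbf 0$.
2. Every measurement is an affine function of the links. Let $\mathcal W_k$ be spanned by the coefficient matrices of link $k$ in all measurements of rounds $1,\dots,k$. Then $\dim\mathcal W_k\le2PL^2D\le D^{25/24}$.
3. Set $\mathbf Z_k=\Theta_{\mathcal W_k}(\mathbf Z_k^\circ)$ if this matrix has spectral norm at most $50$. Otherwise set $\mathbf Z_k=\mathbf 0$.

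Let $\mathbf S$ be the matrix (8) with all these links. The instance is regular by Lemma 2. For $i\ge k$, link $i$ lies in $\mathcal W_i^\perp$ and so contributes nothing to round $k$. Thus all answers are exactly those for $\mathbf S$, and the simulated output $\hat{\boldsymbol\gamma}$ is the algorithm's output on $\mathbf S$.

By induction, the measurements of round $k$ depend only on keys $1,\dots,k-1$, and their answers only on keys $1,\dots,k$. In particular, $\mathcal W_k$ is independent of $(\boldsymbol\xi_{(k)},\boldsymbol\xi_{(k+1)})$, and $\hat{\boldsymbol\gamma}$ is independent of $\boldsymbol\xi_{(L)}$. We bound the probabilities of three events.

- Some link violates (9). By Lemma 4, applied conditionally on $\mathcal W_k$, and Markov's inequality, this has probability at most $CL^2D^{-1/48}$.
- Some key is unbalanced. By Chebyshev's inequality, this has probability at most $L/(g^2D)$.
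- The output satisfies (10). Conditionally on an output with $\|\mathbf x\|_2\le1$, the variable $\boldsymbol\xi_{(L)}^\top\mathbf x_{(L)}$ has mean zero and variance at most $7$. So this has probability at most $7/(\alpha D)^2=1792L/D$.

For large $C_0$, each probability is at most $1/4$. Choose keys for which none of the three events occurs. Lemma 3 then gives $\|\mathbf p(\hat{\boldsymbol\gamma})\|_2>g^2/\sqrt L\ge cT^{-1/2}$.

### F. Proof of Lemma 5

Each entry $\Phi_{mn}=\mathbf b_m^{\mathsf H}\mathbf S\mathbf b_n$ costs at most two measurements. We use the fact that the spectral norm of a Hermitian matrix is at most its largest absolute row sum.

(i) Evaluate all matrices at $\bar{\boldsymbol\gamma}$. By (6), it suffices to estimate $\mathbf M=\operatorname{Re}(\boldsymbol\Psi\odot\boldsymbol\Phi^*)$ within $17\epsilon$. Obtain $\mathbf M'$ from $\mathbf M$ by zeroing the entries with $|\Psi_{mn}|\le\epsilon|\Phi_{mn}|$. Then

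$$
\|\mathbf M-\mathbf M'\|_2\le\epsilon\max_m\sum_n|\Phi_{mn}|^2\le16\epsilon.
$$

Let $\tau=33\epsilon^{-2}\log(2N/\zeta)$. Independently for $m\le n$, measure $\Phi_{mn}$ with probability $\pi_{mn}=\min\{1,\tau|\Psi_{mn}|^2\}$. Set $\hat M_{mn}=\hat M_{nm}=M'_{mn}/\pi_{mn}$ if it is measured, and zero otherwise. The expected number of measurements is at most $2\tau\|\boldsymbol\Psi\|_{\rm F}^2\le8\tau N$.

The error $\hat{\mathbf M}-\mathbf M'$ is a sum of independent centered symmetric matrices, one for each pair with $0<\pi_{mn}<1$. Each has norm at most $|M'_{mn}|/\pi_{mn}\le b:=1/(\tau\epsilon)$. The sum of their expected squares is diagonal, with entries at most $\max_m\sum_n|\Phi_{mn}|^2/\tau\le v:=16/\tau$. The matrix Bernstein inequality [17, Theorem 6.1.1] gives

$$
\Pr\{\|\hat{\mathbf M}-\mathbf M'\|_2\ge\epsilon\}\le2N\exp\Big(-\frac{\epsilon^2/2}{v+b\epsilon/3}\Big)\le\zeta.
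$$

(ii) Let bars denote evaluation at $\bar{\boldsymbol\gamma}$, and put $\boldsymbol\Omega=\boldsymbol\Lambda_{\boldsymbol\gamma-\bar{\boldsymbol\gamma}}\boldsymbol\Psi$. The resolvent identity gives $\boldsymbol\Sigma^{-1}\mathbf A=\bar{\boldsymbol\Sigma}^{-1}\mathbf A(\mathbf I-\boldsymbol\Omega)$. Therefore

$$
\boldsymbol\Psi-\bar{\boldsymbol\Psi}=-\bar{\boldsymbol\Psi}\boldsymbol\Lambda_{\boldsymbol\gamma-\bar{\boldsymbol\gamma}}\boldsymbol\Psi,\qquad\boldsymbol\Phi=(\mathbf I-\boldsymbol\Omega)^{\mathsf H}\bar{\boldsymbol\Phi}(\mathbf I-\boldsymbol\Omega). \tag{20}
$$

Up to a known matrix, $\mathbf H(\boldsymbol\gamma)-\mathbf H(\bar{\boldsymbol\gamma})$ equals $\mathcal L(\bar{\boldsymbol\Phi})$, where $\mathcal L$ is the known real-linear map

$$
\mathcal L(\mathbf X)=2\operatorname{Re}\Big\{\boldsymbol\Psi\odot\big[(\mathbf I-\boldsymbol\Omega)^{\mathsf H}\mathbf X(\mathbf I-\boldsymbol\Omega)-\mathbf X\big]^*+(\boldsymbol\Psi-\bar{\boldsymbol\Psi})\odot\mathbf X^*\Big\}.
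$$

Replace the unknown entries of $\bar{\boldsymbol\Phi}$ by zero. The resulting error is $\mathcal L(\mathbf X)$, where $\mathbf X$ is the principal submatrix of $\bar{\boldsymbol\Phi}$ outside $\mathcal I$, padded with zeros. Note that $\|\mathbf X\|_2\le4$.

The rows of $\boldsymbol\Omega$ outside $\mathcal I$ form a matrix of norm at most $2\epsilon$. So the square bracket has norm at most $16\epsilon+16\epsilon^2\le32\epsilon$. By Cauchy–Schwarz, the absolute row sums of $(\boldsymbol\Psi-\bar{\boldsymbol\Psi})\odot\mathbf X^*$ are at most $4\epsilon$. Hence $\|\mathcal L(\mathbf X)\|_2\le2(64\epsilon+4\epsilon)=136\epsilon$.

### G. Proof of Theorem 2

With probability at least $0.95$, the estimates in step 1 succeed in all of the first $\lfloor2\epsilon^{-3}\rfloor$ epochs that are begun. We work on this event and within these epochs.

*Descent.* By Lemmas 1(iii) and 5, $\hat{\mathbf H}$ is within $(34+136+112)\epsilon\le300\epsilon$ of the Hessian along the step from $\boldsymbol\gamma$ to $\boldsymbol\gamma+\mathbf s$. Since $\varphi(\mathbf s)\le0$,

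$$
\ell(\boldsymbol\gamma+\mathbf s)-\ell(\boldsymbol\gamma)\le\varphi(\mathbf s)-150\epsilon\|\mathbf s\|_2^2\le-\epsilon\|\mathbf s\|_2^2.
$$

Each step other than the last thus lowers $\ell$ by at least $\epsilon^3\|\mathbf s\|_2\ge\epsilon^5$. By (4), there are at most $\epsilon^{-5}$ such steps, and their total length is at most $\epsilon^{-3}$. A completed epoch has length above one, so the algorithm stops within the epochs considered.

*Accuracy.* At the last step the ball constraint is inactive, so $\min\{\boldsymbol\gamma+\mathbf s,\nabla\varphi(\mathbf s)\}=\mathbf 0$ entrywise. Therefore

$$
\|\boldsymbol\rho(\boldsymbol\gamma+\mathbf s)\|_2\le\|\nabla\ell(\boldsymbol\gamma+\mathbf s)-\nabla\varphi(\mathbf s)\|_2\le900\epsilon\|\mathbf s\|_2\le900\epsilon^3.
$$

The output lies in $\mathcal K_0$. Lemma 1(i) gives $\|\mathbf p\|_2\le225\cdot900\,\epsilon^3\le\delta$.

*Rounds.* Whenever step 2 is executed, the earlier steps $\mathbf s^k$ of the epoch have total length at most one. So the vector with entries $\sum_k|s_n^k|$ has Euclidean norm at most one, and at most $\epsilon^{-2}$ of its entries exceed $\epsilon$.

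By (20), a step $\mathbf s$ changes $\boldsymbol\Psi$ by at most $4\|\mathbf s\|_2$ in Frobenius norm. The same argument shows that at most $16\epsilon^{-2}$ rows of $\boldsymbol\Psi$ have moved a total distance above $\epsilon$. Hence $|\mathcal I|\le17\epsilon^{-2}$ throughout the epoch.

Each column costs two rounds, so steps 2 and 3 use at most $C\epsilon^{-5}$ rounds in total. The expected number of rounds spent on step 1 in the first $\lfloor2\epsilon^{-3}\rfloor$ epochs is at most $C\epsilon^{-5}\log(2N/\epsilon)$. By Markov's inequality, twenty times this number is exceeded with probability at most $0.05$. Substituting $\epsilon=\delta^{1/3}/60$ completes the proof.
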